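# Hidden States Matter: Limits on Length Extrapolation in World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) bound the error of an in-context world model at context length $T$, assuming successful training and ideal state estimation. We ask how large $T$ can be when training supplies $N$ trajectories of length $L$. Each trajectory comes from a fresh, unlabeled draw of an arbitrary prior over $k$-state environments, $k\ge3$. Put $T_*=L\min\{L,\ln N\}^{2/k}$. We prove three results.

1. With hidden states, the worst-case error in predicting the outcome of a $T$-step plan is $\exp(-\Theta((T_*/T)^{k/2}))$, up to constant factors. This holds for fixed $k$, plans with a bounded number of stages, and $T\ge500L$.
2. For $T\ge1200T_*$, there is a query on which every learner falls short of ideal environment recognition by an absolute constant, in the worst case over priors.
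3. With visible states, fixed state and action spaces, and unlimited data, the whole trajectory law is determined to vanishing error up to length $L^2/\operatorname{polylog}L$. No mixing assumption is needed.

With unlimited data, hiding the state therefore lowers the extrapolation exponent from $2$ to $1+2/k$ for plans with boundedly many stages. For whole trajectories it lowers the exponent to at most $1+2/k$.

## 1 Introduction

A world model that adapts in context must know what a long stretch of experience says about its surroundings. It learns this from training trajectories, which may be much shorter.

Wang et al. (2026) distinguish two mechanisms of adaptation, environment recognition (ER) and environment learning (EL). They give error bounds whose statistical terms decay as $T^{-1/2}$. The training length does not appear in these bounds, since the model is assumed to be well trained. Their maze experiments suggest that it matters: at an equal number of frames, trajectories of 10,000 steps give better long-context predictions than trajectories of 100 steps.

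How far past the training length can such guarantees be extended? When environments are coins, known results point to a horizon of $L\min\{L,\log N\}$, so unlimited data allow quadratic extrapolation. We show that the quadratic law survives for every fully observed MDP of fixed size, up to logarithms. It fails with three hidden states.

The obstruction is hidden rotation. An unobserved walk on a ring of $k$ states reveals only the powers of one complex eigenvalue. These eigenvalues fill a polygon, and the angle at its corner fixes the exponent $1+2/k$. The lower bounds are information-theoretic, so they apply to every architecture and every policy for collecting data.

## 2 Related Work

### 2.1 In-Context Learning and Mixtures

We follow the Bayesian view of in-context learning (Xie et al., 2022), in which training estimates a mixture over environments. Arbitrary mixtures of coins were studied by Li et al. (2015), Tian et al. (2017) and Vinayak et al. (2019). Their Wasserstein rates, $1/L$ and $(L\log N)^{-1/2}$, correspond to the horizon above. Lee and Kennedy (2026) treat smooth mixing densities.

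The closest extrapolation theorem is due to Bogdanov et al. (2019). It implies that coin mixtures which agree on $L$ tosses are $O(T^{3/2})e^{-\Omega(L^2/T)}$-close on $T$ tosses. Our Theorem 3 extends the quadratic range to controlled Markov trajectories, where a state cannot be sampled again at will.

Mixtures of a few nondegenerate Markov chains can be recovered from very short trajectories (Gupta et al., 2016). We place no bound on the number of components. To our knowledge, no sharp horizon was known for arbitrary mixtures with hidden states.

### 2.2 Polynomial Approximation and Stochastic Spectra

On $[-1,1]$, the monomial $x^T$ can be approximated in degree about $\sqrt T$ (Newman and Rivlin, 1976; Sachdeva and Vishnoi, 2014). It is classical that corners of a complex domain change such exponents. Hochbruck and Lubich (1997) use this for matrices whose numerical range lies in a wedge.

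For stochastic matrices, the eigenvalues lie in a wedge (Dmitriev and Dynkin, 1946; Kellogg and Stephens, 1978), but the numerical range need not. We also have to control the coefficients of the approximating polynomial. For this we combine duality with the three-lines theorem, following Polyanskiy et al. (2017). Our lower bound uses the discrete stable laws of Steutel and van Harn (1979).

## 3 Methodologies

An environment $e$ is a POMDP with $k$ states $S$, finite action and observation sets $A,O$, an initial law $\mu_e$, and a kernel $p_e(s',o\mid s,a)$. In an MDP the agent observes every state, including the first. A *prior* $\Pi$ is any distribution over environments on the same spaces.

A *learner* collects $N\ge3$ trajectories of length $L$. Each starts in a fresh environment drawn from $\Pi$, whose identity is not revealed. The learner may choose actions adaptively and has unlimited computation. The case $N=\infty$ means that it knows the exact law of length-$L$ trajectories under every policy. We write

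$$
B=\min\{L,\ln N\},\qquad T_*=LB^{2/k}.
$$

### 3.1 Rollout Prediction

A *plan* is a sequence $(a_t,G_t)_{t\le T}$ of actions and sets $G_t\subseteq O$. It *succeeds* if $o_t\in G_t$ for all $t$ when these actions are played. It has $r$ *stages* if the sequence is constant on each of $r$ consecutive intervals. For example, repeating one action $T-1$ times and then testing one observation is a two-stage plan.

Let $V(\Pi)$ be the success probability in an environment drawn from $\Pi$. The learner knows the plan and outputs an estimate $\hat V$.

### 3.2 Environment Recognition

Draw a test environment $e\sim\Pi$ and record a context $C_T=(a_1,o_1,\dots,a_T,o_T)$. For a query action $a$, a predictor has error

$$
R_\Pi(\hat p)=\mathbb E\,\mathrm{TV}\big(\hat p(\cdot\mid C_T,a),\,p_e(\cdot\mid C_T,a)\big).
$$

The expectation includes the training data. The *ideal ER predictor* is the recognition mixture of Wang et al. with exact components and exact posterior weights:

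$$
p_{\rm ER}(\cdot\mid C_T,a)=\int p_{e'}(\cdot\mid C_T,a)\,\Pi(de'\mid C_T).
$$

### 3.3 Theoretical Analyses of Hidden and Visible States

**Theorem 1 (hidden states).** *Let $k\ge3$.*

*(a) For $T\ge500L$, there are a two-stage plan and two priors such that every learner has, under one of them,*

$$
\mathbb E|\hat V-V(\Pi)|\ \ge\ \tfrac1{200}\exp\!\big(-(500T_*/T)^{k/2}\big).
$$

*Each prior is supported on at most $L+2$ environments with $k$ states, two actions and two observations.*

*(b) For every plan of length $T\ge L$ with $r$ stages, some learner achieves, for every prior on $k$-state POMDPs,*

$$
\mathbb E|\hat V-V(\Pi)|\ \le\ C_k\,r\exp\!\big(-c_k\,r^{-1-k/2}(T_*/T)^{k/2}\big).
$$

*The positive constants $c_k,C_k$ depend only on $k$.*

**Theorem 2 (recognition past the horizon).** *Let $k\ge3$, $T\ge1200T_*$ and $0\le n\le T/2$. There are a sequence of $T$ context actions, a query action that occurs $n$ times in it, and two priors such that every learner has, under one of them,*

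$$
R_\Pi(\hat p)\ \ge\ R_\Pi(p_{\rm ER})+\frac{c}{\sqrt{n+1}}.
$$

*Here $c>0$ is absolute. Each prior is supported on at most $2L+4$ environments with $k$ states, three actions and two observations.*

**Theorem 3 (visible states).** *(a) For finite $S,A$, there is a constant $C=C(|S|,|A|)$ with the following property. Let two priors on MDPs give the same law to length-$L$ trajectories under uniformly random actions. If $0<\epsilon\le1/4$ and*

$$
L\ge C\sqrt T\,\ln^C(T/\epsilon),
$$

*then their length-$T$ trajectory laws are within $\epsilon$ in total variation under every policy.*

*(b) For $T\ge20L^2$, there are two priors on two-state MDPs that agree at length $L$ and are at distance at least $1/2$ at length $T$.*

The proofs are in Appendices A–C. The theorems give four insights.

**(1) More trajectories are a poor substitute for longer ones.** The horizon $T_*$ grows at least linearly in $L$, but only as $(\ln N)^{2/k}$ in $N$. Past the horizon, Theorem 2 gives a constant gap for a query action absent from the context. It gives a gap of order $T^{-1/2}$ for one that fills half the context. Training and test environments have the same distribution in both cases.

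**(2) A few hidden states can remove extrapolation almost entirely.** The constants in the lower bounds are absolute. If $k\ge\max\{3,2\ln B\}$, then $T_*\le eL$. Thus $O(\log\log N)$ hidden states can limit every learner to a constant multiple of its training length. With unlimited data, $O(\log L)$ states suffice.

**(3) Partial observation causes the loss.** In the setting of Theorem 3(a), take any prior that fits the length-$L$ law. Joint laws within $\epsilon$ have conditional laws within $2\epsilon$ on average. The ER predictor of the fitted prior therefore has error at most $R_\Pi(p_{\rm ER})+2\epsilon$ on contexts of length $T-1$.

**(4) With unlimited data, the obstruction requires diversity.** Two POMDPs with $m$ states each are equivalent if they agree up to length $2m-1$ (Paz, 1971). Two priors on at most $L/(2k)$ environments that agree at length $L$ therefore agree at every length. Theorem 1 needs only $L+2$ environments.

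## 4 Example Environments

### 4.1 The Dark Ring

The states are $\mathbb Z_k$, and the agent starts at $0$. Let $\omega=e^{2\pi i/k}$. An environment is given by a step distribution $D$ on $\mathbb Z_k$ and a number $\alpha\in\mathbb C$ with $|\alpha|\le1$. There are two actions.

- **Move** adds an independent sample of $D$ to the state and emits $+1$.
- **Look**, in state $s$, emits a sign with mean $\operatorname{Re}(\alpha\omega^s)$. It then replaces the state by an independent uniform one.

Put $\lambda=\sum_jD(j)\omega^j$. If the first look follows $t$ moves, its mean is $\operatorname{Re}(\alpha\lambda^t)$. All later looks are independent fair signs.

**Lemma 1.** *Let $k\ge3$ and let $\tau\ge400L$ be an integer. There is a distribution on at most $L+2$ pairs $(D,\alpha)$ for which $g(t)=\mathbb E\operatorname{Re}(\alpha\lambda^t)$ satisfies*

$$
0\le g(t)\le\tfrac12N^{-6}\quad(t<L),\qquad
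g(\tau)\ge\tfrac1{32}\exp\!\big(-\max\{1,(400T_*/\tau)^{k/2}\}\big).
$$

*If $B=L$, then $g(t)=0$ for all $t<L$.*

The environments' signals thus cancel throughout training and appear later. Negating every $\alpha$ reverses the late signal while leaving the training data almost unchanged.

### 4.2 The Dark Ring with a Coin

For Theorem 2, each environment also has a sign $\sigma$. A third action, **toss**, leaves the state unchanged and emits a sign with mean $\sigma b$. A late look is informative about $\sigma$, but training does not reveal which way to read it.

Wang et al. let observations depend on the current state alone. Both lower bounds hold in that convention with $k+2$ states and three observations. Let the ring states emit a blank, and add two states that display $+1$ and $-1$. A look or toss sends the agent to the state that displays its outcome. From a display state, moves do nothing and looks are fair. The proofs are unchanged.

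## 5 Conclusions and Limitations

**Conclusions:** For a fixed number $k\ge3$ of hidden states and plans with boundedly many stages, the extrapolation horizon is $L\min\{L,\ln N\}^{2/k}$. Beyond a constant multiple of it, ideal environment recognition cannot be learned in general. With visible states and unlimited data, the horizon is quadratic up to logarithms.

**Limitations:** We do not prove that the whole trajectory law of a POMDP mixture can be extrapolated as far as $T_*$. The matching upper bound covers plans with few stages. Theorem 3 assumes unlimited data.

The lower bounds concern worst-case priors, unlabeled trajectories and a specified query. Error averaged over time can behave differently (Sharan et al., 2018). Our results restrict extensions of the bounds of Wang et al. They do not contradict those bounds, which assume ideal state estimation and uniform coverage.

## References

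- A. Bogdanov, N. Mande, J. Thaler, C. Williamson. Approximate degree, secret sharing, and concentration phenomena. RANDOM, 2019.
- N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.
- R. Gupta, R. Kumar, S. Vassilvitskii. On mixtures of Markov chains. NeurIPS, 2016.
- M. Hochbruck, C. Lubich. On Krylov subspace approximations to the matrix exponential operator. *SIAM J. Numer. Anal.* 34, 1997.
- R. Kellogg, A. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. *Linear Algebra Appl.* 20, 1978.
- J. Lee, E. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.
- J. Li, Y. Rabani, L. Schulman, C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. STOC, 2015.
- D. Newman, T. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.* 14, 1976.
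- A. Paz. *Introduction to Probabilistic Automata.* Academic Press, 1971.
- Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
- S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.* 9, 2014.
- V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC, 2018.
- F. Steutel, K. van Harn. Discrete analogues of self-decomposability and stability. *Ann. Probab.* 7, 1979.
- K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.
- R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
- F. Wang, Z. Chen, Y. Zhong, et al. Context and diversity matter: The emergence of in-context learning in world models. ICLR, 2026. arXiv:2509.22353.
- S. M. Xie, A. Raghunathan, P. Liang, T. Ma. An explanation of in-context learning as implicit Bayesian inference. ICLR, 2022.

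## Appendix A. Proofs for Theorem 1

Define

$$
\gamma=\frac{k}{k+2}\ge\frac35,\qquad
\vartheta=\frac{\pi}{2\gamma}=\frac\pi2+\frac\pi k\le\frac{5\pi}6,\qquad
\Sigma=\{w:|\arg w|\le\vartheta\}\cup\{0\}.
$$

The map $w\mapsto w^\gamma$ takes $\Sigma$ onto the closed right half-plane.

### A.1 Proof of Lemma 1

**A delayed signal.** On $\Sigma$, let

$$
\psi(w)=
\begin{cases}
\left(\dfrac{1-w^\gamma}{1+w^\gamma}\right)^{L},&B=L,\\[2mm]
\exp\!\big(-7B(2Lw/B)^\gamma\big),&B<L.
\end{cases}
$$

Then $|\psi|\le1$ on $\Sigma$. The series $s(z)=1-(1-z)^\gamma$ has nonnegative coefficients, with $s(0)=0$ and $s(1)=1$. The function $\psi(1-z)$ equals $(s/(2-s))^L$ in the first case and $e^{-\mathrm{const}\cdot(1-s)}$ in the second. Hence $\psi(1-z)=\mathbb Ez^Y$ for a random integer $Y\ge0$. In the first case $Y\ge L$.

Let $\Gamma$ be independent of $Y$, with generating function $(1+\tau(1-z))^{-2}$. It is a sum of two geometric variables, so

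$$
\Pr(\Gamma=j)=\frac{(j+1)\tau^j}{(1+\tau)^{j+2}}\le\frac1{1+\tau}.
$$

For $\tau/2\le j\le\tau$, this formula gives $\tau\Pr(\Gamma=j)\ge3/(8e)>1/8$. Put $f(t)=\tau\Pr(Y+\Gamma=t)$. Then

$$
0\le f(t)\le\Pr(Y\le t),\qquad f(\tau)\ge\tfrac18\Pr(Y\le\tau/2).
$$

**Early times.** If $B=L$, then $f(t)=0$ for $t<L$. Otherwise take $w=B/(2L)\le1/2$. Markov's inequality gives

$$
\Pr(Y\le L)\le\psi(w)(1-w)^{-L}\le e^{-7B+B}=N^{-6}.
$$

**Time $\tau$.** For $0\le w\le1/4$, both cases satisfy $-\ln\psi(w)\le14B(Lw/B)^\gamma$. Set

$$
x=\max\{1,B(400L/\tau)^{k/2}\}\le L,\qquad w=4x/\tau\le1/100.
$$

Since $(1-\gamma)k/2=\gamma$ and $100^\gamma\ge14$,

$$
-\ln\psi(w)\le x^\gamma B^{1-\gamma}(400L/\tau)^\gamma\le x.
$$

Therefore

$$
\Pr(Y\le\tau/2)\ge\psi(w)-(1-w)^{\tau/2}\ge e^{-x}-e^{-2x}\ge\tfrac12e^{-x},
$$

and $f(\tau)\ge e^{-x}/16$.

**Realization on the ring.** The function $F(w)=\tau\psi(w)/(1+\tau w)^2$ is continuous on $\Sigma$, analytic inside, and $O(|w|^{-2})$ at infinity. For $\zeta\in\partial\Sigma$, put $\lambda=1/(1-\zeta)$, so that $|\lambda|\le1$. Cauchy's formula gives, for $|z|<1$,

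$$
\sum_tf(t)z^t=F(1-z)=-\frac1{2\pi i}\int_{\partial\Sigma}\frac{\lambda F(\zeta)}{1-\lambda z}\,d\zeta.
$$

Thus $f(t)=\int\lambda^t\,d\nu$ for a complex measure $\nu$ with

$$
\|\nu\|\le\frac1\pi\int_0^\infty\frac{dy}{|1+ye^{i\vartheta}|^2}=\frac{\vartheta}{\pi\sin\vartheta}\le\frac53.
$$

Every $\zeta\in\partial\Sigma$ has the form $\rho(\omega^{\pm1}-1)$ with $\rho\ge0$. Hence

$$
\lambda=\frac1{1+\rho(1-\omega^{\pm1})}=\mathbb E\,\omega^{\pm J},
$$

where $J$ is geometric on $\{0,1,\dots\}$ with mean $\rho$. Let $D$ be the law of $\pm J$ modulo $k$.

Draw $\zeta$ from $|\nu|/\|\nu\|$ and set $\alpha=\frac{\|\nu\|}{2}\frac{d\nu}{d|\nu|}$. Then $|\alpha|\le1$ and $g=f/2$. By Carathéodory's theorem, a distribution on at most $L+2$ of these pairs preserves the $L+1$ numbers $g(0),\dots,g(L-1),g(\tau)$. ∎

### A.2 Proof of the First Part of Theorem 1

Let $\Pi_+$ be the prior from Lemma 1 with $\tau=T-1\ge0.8T$. Obtain $\Pi_-$ by negating every $\alpha$.

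In a training trajectory, the two priors differ only at the first look. Its mean is $\pm g(t)$ for some $t<L$. Coupling the trajectories one after another shows that the laws $P_\pm$ of the training data satisfy

$$
\mathrm{TV}(P_+,P_-)\le\tfrac12N^{-5}\le\tfrac1{486}.\tag{1}
$$

This holds for adaptive learners too. For $N=\infty$ the two inputs are identical.

Take the plan that moves $\tau$ times, looks, and asks for the outcome $+1$. Then $V(\Pi_\pm)=(1\pm g(\tau))/2$. The two absolute errors of any estimate sum to at least $g(\tau)$. The average of the two risks is therefore at least $\frac12g(\tau)(1-\frac1{486})$. Lemma 1 and $64e\cdot\frac{486}{485}<200$ give the claim. ∎

### A.3 Approximating Powers of Substochastic Matrices

Write $\|\cdot\|$ for the maximum absolute row sum of a matrix, and $\|q\|_1$ for the sum of the absolute coefficients of a polynomial. Constants in this subsection depend only on $k$.

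**Lemma 2.** *Let $k\ge3$ and $0<b\le\ell\le T$, and let $0\le t\le T$ be an integer. Some real polynomial $q$ of degree at most $\ell$ satisfies*

$$
\sup_P\|P^t-q(P)\|+e^{-b}\|q\|_1\le C\exp\!\big(-cb(\ell/T)^{k/2}\big),
$$

*where $P$ ranges over all $k\times k$ substochastic matrices.*

We use two known facts about an eigenvalue $\lambda$ of such a matrix. The first is the inequality of Dmitriev and Dynkin (1946), in the form given by Kellogg and Stephens (1978):

$$
\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/k)\le1.\tag{2}
$$

The second, from Perron–Frobenius theory, is that $|\lambda|=1$ forces $\lambda$ to be a root of unity of order at most $k$.

**Step 1: remove periodicity and dualize.** Put $p=k!$. If $t\le\ell$, take $q(x)=x^t$. If $b<4p$, take $q=0$. Otherwise write $t=pn+j$ with $0\le j<p$, and set

$$
m=\lfloor\ell/p\rfloor-1,\qquad\beta=b/(2p),\qquad X=\beta(m/n)^{k/2}.
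$$

Then $2\le\beta\le m\le n$ and $m/n\ge\ell/(2T)$.

We seek $q(x)=x^jq_0(x^p)$ with $\deg q_0\le m$. It suffices to bound by $Ce^{-cX}$ the sum of $e^{-\beta}\|q_0\|_1$ and the largest absolute entry of $W^n-q_0(W)$, over all $W=P^p$.

By the minimax theorem, the infimum of this sum equals the maximum of $f(n)$ over sequences

$$
f(i)=\sum_l\nu_l\,(W_l^{\,i})_{s_l,s_l'},\qquad
\sum_l|\nu_l|\le1,\qquad |f(i)|\le e^{-\beta}\ \ (0\le i\le m).
$$

The sums are finite, and each $W_l$ is the $p$-th power of a substochastic matrix. Fix such a sequence and put

$$
G(\zeta)=\sum_l\nu_l\big((\zeta I-W_l)^{-1}\big)_{s_l,s_l'}.
$$

For $|\zeta|>1$ we have $G(\zeta)=\sum_if(i)\zeta^{-i-1}$.

**Step 2: bound the resolvent.** An entry of a resolvent has the form $R(\zeta)=U(\zeta)/\prod_{i=1}^k(\zeta-\lambda_i)$ with $\deg U<k$. Outside the unit disc, $|R(\zeta)|\le1/(|\zeta|-1)$.

Let $\zeta$ be at distance $\Delta>0$ from the spectrum, and let $\rho>0$ satisfy $\rho\ge|\zeta-1|$. On the circle $|\zeta'-1-2\rho|=\rho$, we have $|R(\zeta')|\le1/\rho$ and $|\zeta'-\zeta|\le4\rho$. The point $\zeta$ is within three radii of the center, so $|U(\zeta)|\le3^k\max|U(\zeta')|$. It follows that

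$$
|R(\zeta)|\le3^k\rho^{-1}(1+4\rho/\Delta)^k.\tag{3}
$$

Take $\zeta=1+1/n+u$ with $u\in\Sigma$. The function $w\mapsto\cos(\pi/k)\operatorname{Re}w+\sin(\pi/k)|\operatorname{Im}w|$ is 1-Lipschitz. It is at most $0$ at each $\lambda_i-1$ by (2), and at least $1/(2n)$ at $\zeta-1$. Thus $\Delta\ge1/(2n)$.

Also $|1+nu|\ge c(1+n|u|)$ on $\Sigma$. Applying (3) with $\rho=1/n+|u|$ shows that, for a suitable $C_1\ge2$,

$$
H(u)=\frac{G(1+1/n+u)}{C_1n(1+nu)^k}\qquad\text{satisfies }|H|\le1\text{ on }\Sigma.
$$

**Step 3: propagate smallness.** Put $\varepsilon=\beta/m\le1$. For real $u\ge\varepsilon$, the series for $G$ gives

$$
|G(1+1/n+u)|\le\frac{e^{-\beta}+(1+\varepsilon)^{-m}}{\varepsilon}\le2ne^{-\beta/2}.
$$

Hence $|H(u)|\le e^{-\beta/2}$ there.

The map $u=\varepsilon(\sin\xi)^{1/\gamma}$ takes the strip $0\le\operatorname{Re}\xi\le\pi/2$ onto $\Sigma$, and its right edge onto $[\varepsilon,\infty)$. The three-lines theorem gives $|H(u)|\le\exp(-\beta\operatorname{Re}\xi/\pi)$.

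For $z=\sin\xi$, we have $\operatorname{Re}z=\sin(\operatorname{Re}\xi)\cosh(\operatorname{Im}\xi)$ and $\cosh^2(\operatorname{Im}\xi)\le1+|z|^2$. Therefore $\operatorname{Re}\xi\ge\operatorname{Re}z/\sqrt{1+|z|^2}$.

Let $\vartheta'=\pi/2+\pi/(2k)$, so that $\gamma\vartheta'<\pi/2$. For any $0<u_0\le\varepsilon$, we conclude that

$$
|H(u)|\le\exp\!\big(-c\beta(u_0/\varepsilon)^\gamma\big)
\quad\text{if }|\arg u|\le\vartheta'\text{ and }|u|\ge u_0/2.\tag{4}
$$

**Step 4: integrate.** There is a constant $0<d<\pi/(2k)$ such that every nonzero eigenvalue of every $W=P^p$ satisfies

$$
|\lambda|\le e^{-2d|\arg\lambda|}.
$$

Near $1$ this follows from (2). Away from $1$ it follows because the set of all these eigenvalues is compact and meets the unit circle only at $1$.

Put $v=1+1/n+u_0\in[1,3]$. The curve $\zeta(\phi)=ve^{-d|\phi|+i\phi}$, $|\phi|\le\pi$, encloses all the spectra. Thus

$$
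f(n)=\frac1{2\pi i}\oint\zeta^nG(\zeta)\,d\zeta,\qquad
|\zeta(\phi)|^n\le e^{1+nu_0-dn|\phi|}.
$$

As $\phi\to0$, the absolute argument of $e^{-d|\phi|+i\phi}-1$ tends to $\pi/2+\arctan d<\vartheta'$. Choose a constant $\phi_0>0$ so that it is at most $\vartheta'$ for $0<|\phi|\le\phi_0$. On this part of the curve,

$$
u=\zeta-1-1/n=u_0+v(e^{-d|\phi|+i\phi}-1)
$$

meets the conditions of (4), and $|u|\le u_0+C|\phi|$.

On the rest of the curve, the distance to the spectra is bounded below, uniformly in $v\in[1,3]$, by compactness. There $|G|\le C$ by (3). Integrating over the two parts gives

$$
|f(n)|\le Ce^{nu_0}\Big[(1+nu_0)^k e^{-c_1\beta(u_0/\varepsilon)^\gamma}+e^{-c_1n}\Big].
$$

Take $u_0=\kappa X/n$ with $0<\kappa\le1$. Then $u_0/\varepsilon=\kappa(m/n)^{1+k/2}\le1$, and $\beta(u_0/\varepsilon)^\gamma=\kappa^\gamma X$. Since $X\le n$,

$$
|f(n)|\le C\exp\big((2\kappa-c_1\kappa^\gamma)X\big).
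$$

As $\gamma<1$, a small constant $\kappa$ makes this at most $Ce^{-cX}$. ∎

### A.4 Proof of the Second Part of Theorem 1

Let stage $j$ have action $a_j$, set $G_j$ and length $t_j$. The matrix $P_{e,j}(s,s')=\sum_{o\in G_j}p_e(s',o\mid s,a_j)$ is substochastic, and

$$
V(\Pi)=\int\mu_eP_{e,1}^{t_1}\cdots P_{e,r}^{t_r}\mathbf 1\,d\Pi.
$$

Apply Lemma 2 to each $t_j$ with $\ell=L/r$ and $b=B/(2r)$. Call the polynomials $q_j(x)=\sum_iq_{j,i}x^i$ and the common bound $\delta$. We show that the error is at most $3r\delta$. This is trivial unless $r\delta\le1$.

For each training trajectory, draw independent indices $i_j$ with probabilities proportional to $|q_{j,i_j}|$. Run the plan with stage lengths $i_1,\dots,i_r$, which takes at most $L$ steps. Record the success indicator multiplied by $\prod_j\|q_j\|_1\operatorname{sign}(q_{j,i_j})$. Let $\hat V$ be the average record. If some $q_j=0$, put $\hat V=0$.

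The mean of a record is $\int\mu_eq_1(P_{e,1})\cdots q_r(P_{e,r})\mathbf 1\,d\Pi$. Its bias is at most $(1+\delta)^r-1\le2r\delta$. Each record is bounded in absolute value by $\delta^re^{B/2}\le\delta\sqrt N$, so $\hat V$ has standard deviation at most $\delta$. For $N=\infty$, use the exact mean. ∎

## Appendix B. Proof of Theorem 2

The context consists of $\tau=T-n-1$ moves, one look and $n$ tosses. The query is a toss. Since $\tau\ge T/3\ge400T_*$, Lemma 1 gives $\beta:=g(\tau)\ge1/90$. Put

$$
b=\frac{\beta^2}{4\sqrt{n+1}}.
$$

For $\iota=\pm1$, define $\Pi_\iota$ as follows. Draw $(D,\alpha)$ from Lemma 1 and an independent fair sign $\sigma$. The environment has step law $D$, look parameter $\iota\sigma\alpha$ and toss mean $\sigma b$.

Coupling the signs and tosses in training shows that (1) still holds. In the test context, the outcome $Z$ of the look has mean $\iota\sigma\beta$ given $\sigma$.

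**Ideal recognition.** The ideal predictor assigns the toss the mean $b\,\mathbb E[\sigma\mid C_T]$. Under either prior,

$$
R_\Pi(p_{\rm ER})=\frac b2\Big(1-\mathbb E\big[\mathbb E[\sigma\mid C_T]^2\big]\Big)\le\frac b2(1-\beta^2).
$$

The inequality is Cauchy–Schwarz, applied to $\mathbb E[\sigma\,\iota Z]=\beta$.

**Any learner.** Make $\iota$ a fair sign. Let $\Delta$ be the total variation distance between the laws of the learner's whole input given $\sigma=+1$ and given $\sigma=-1$.

Clipping the predicted mean $\hat m$ to $[-b,b]$ cannot increase the error. After clipping, the expected error is

$$
\tfrac12\big(b-\mathbb E[\sigma\hat m]\big)\ge\tfrac b2(1-\Delta).
$$

Given $\sigma$, the training data $\mathcal D$ and the outcome $Z$ have joint law

$$
\tfrac14\sum_{\iota=\pm1}P_\iota(\mathcal D)\,(1+\iota\sigma\beta Z).
$$

The distance between these two laws is $\beta\,\mathrm{TV}(P_+,P_-)\le\beta/486\le\beta^2/4$.

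Given $\sigma$, the test tosses are independent of $(\mathcal D,Z)$. Their two laws have Hellinger affinity $(1-b^2)^{n/2}$. Their distance is therefore at most $\sqrt{1-(1-b^2)^n}\le b\sqrt n\le\beta^2/4$.

Hence $\Delta\le\beta^2/2$. The excess error, averaged over the two priors, is at least

$$
\frac{b\beta^2}4=\frac{\beta^4}{16\sqrt{n+1}}.\qquad∎
$$

## Appendix C. Proofs for Theorem 3

Let $k=|S|$. Regard $x=(s,a,s')$ as an edge from $s$ to $s'$, lying in *row* $(s,a)$. Let $\theta_x$ be its transition probability, and let $K$ be the set of all transition kernels.

A trajectory is a walk in this graph, and its probability is a monomial in $\theta$ up to initial-state and policy factors. Training reveals only monomials that come from short walks. We therefore build approximations from cycles, which can be inserted into a walk.

For a nonnegative real vector $n=(n_x)$, define

$$
\theta^n=\prod_x\theta_x^{n_x},\qquad
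\mathsf m(n)=\max_{\theta\in K}\theta^n,\qquad
\varphi_n(\theta)=\theta^n/\mathsf m(n)\in[0,1].
$$

With $h(t)=t\ln t$ and row totals $n_{s,a}$,

$$
\ln\mathsf m(n)=\sum_xh(n_x)-\sum_{s,a}h(n_{s,a}).
$$

Also $\varphi_{tn}=\varphi_n^t$ for $t>0$.

For $t\ge0$, the difference $h(t+1)-h(t)$ lies in $[0,1+\ln(t+1)]$. The second difference $h(t+2)-2h(t+1)+h(t)$ lies in $[0,\ln4]$. This gives two facts.

- **(F1)** Adding one edge to $n$ divides $\mathsf m(n)$ by at most $e$ times the new total of its row.
- **(F2)** If $c$ is the edge indicator of a simple cycle, then $\mathsf m(n)\,\mathsf m(n+2c)\le4^k\,\mathsf m(n+c)^2$. Consequently $\varphi_{n+c}^2\le4^k\varphi_n$.

Call $Q:K\to[0,1]$ an *$(\eta,\delta)$-proxy* for $\varphi$ if $Q\le\varphi+\delta$ everywhere, and $Q\ge\varphi-\delta$ wherever $\varphi\ge\eta$.

**Lemma 3.** *Let $n=\sum_{j=1}^rm_jc_j$, where the $c_j$ are simple cycles and the $m_j\ge1$ are real. Let $M\ge\max\{1,\sum_jm_j\}$ and $0<\eta,\delta\le1/2$. Then $\varphi_n$ has an $(\eta,\delta)$-proxy that is a polynomial in $\theta^{c_1},\dots,\theta^{c_r}$ of degree at most*

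$$
C_{k,r,\eta}\sqrt M\,\ln^r(2M/\delta).
$$

**Proof.** We first treat one variable. For real $m\ge1$, we construct a polynomial $g:[0,1]\to[0,1]$ of degree at most $C_\eta\sqrt m\ln(2/\delta)$ with

$$
g(y)\le y^m+\delta/2\ \text{ on }[0,1],\qquad
g(y)\ge y^m-\delta/2\ \text{ on }[\eta/2,1].\tag{5}
$$

Put $\delta_0=\delta/6$ and $J=\lceil(2/\eta)\ln(1/\delta_0)\rceil$. The expansion of $y^{m-\lceil m\rceil}$ in powers of $1-y$ has coefficients in $[0,1]$. Let $U$ be the sum of its first $J$ terms. On $[0,1]$ we have $0\le U\le J$ and

$$
y^m-(1-y)^J\le y^{\lceil m\rceil}U(y)\le y^m.
$$

For integers $j,d\ge1$, some polynomial of degree at most $d$ is within $2e^{-d^2/(2j)}$ of $y^j$ on $[-1,1]$ (Sachdeva and Vishnoi, 2014). Replace $y^{\lceil m\rceil}$ by such an approximation with error $\delta_0/J$. Call its product with $U$ the polynomial $g_0$. Then $g=(g_0+\delta_0)/(1+2\delta_0)$ satisfies (5).

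Now use induction on $r$. For $r=0$, take $Q=1$. Otherwise let $m=m_r$ be the smallest exponent, and put $n'=\sum_{j<r}(m_j/m)c_j$. Its exponents are at least $1$ and sum to at most $M/m$. By (F1),

$$
y:=\varphi_n^{1/m}=\varphi_{n'+c_r}=\kappa\,\theta^{c_r}\varphi_{n'}
\qquad\text{for a constant }\kappa\le(eM)^k.
$$

Where $\varphi_n\ge\eta$, we have $y\ge\eta$. There (F2) gives $\varphi_{n'}\ge4^{-k}\eta^2$.

Set $\delta_1=\eta\delta/(4m)$. By induction, take a $(4^{-k}\eta^2,\ \delta_1(eM)^{-k})$-proxy $Q'$ for $\varphi_{n'}$, and define

$$
Y=\frac{\kappa\,\theta^{c_r}Q'}{1+\delta_1}.
$$

Then $0\le Y\le\min\{1,y+\delta_1\}$ everywhere. Where $\varphi_n\ge\eta$, we also have $Y\ge y-2\delta_1\ge\eta/2$.

The map $y\mapsto y^m$ is increasing and $m$-Lipschitz on $[0,1]$. By (5), $Q=g(Y)$ is the required proxy. Its degree is at most

$$
C\sqrt m\,\ln(2/\delta)\Big(1+C\sqrt{M/m}\,\ln^{r-1}(2M/\delta)\Big).\qquad∎
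$$

### C.1 Proof of the First Part of Theorem 3

Call the priors $\Pi,\Pi'$, and write $n(\mathsf w)$ for the edge counts of a walk $\mathsf w$. The hypothesis says that

$$
\int\mu(s_0)\,\theta^{n(\mathsf w)}\,d(\Pi-\Pi')=0\tag{6}
$$

for every state $s_0$ and every walk $\mathsf w$ from $s_0$ of length at most $L$.

**Decompose a long walk.** Fix a walk $\mathsf w$ of length $T$ from $s_0$, with counts $n$. Cut it at its first visit to each state, and erase the loops in each piece. This leaves a walk $\mathsf w_0$ from $s_0$, of length at most $k^2$, that visits the same states. Moreover,

$$
n=n(\mathsf w_0)+\sum_jm_jc_j,
$$

where the $m_j$ are positive integers and the $c_j$ are distinct simple cycles on those states. Any number of copies of these cycles can be inserted into $\mathsf w_0$. So $\theta^{n(\mathsf w_0)}$ times any monomial in the $\theta^{c_j}$ is the monomial of a walk from $s_0$.

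**Separate rare and frequent cycles.** Let $R$ be the total number of simple cycles, and let $\ell=\lceil C_1\ln(T/\epsilon)\rceil$ for a large constant $C_1$. For some $i\in\{0,\dots,R\}$, no $m_j$ lies in $[\ell^i,\ell^{i+1})$. Put

$$
\Lambda=\ell^{i+1},\qquad n_1=\sum_{m_j\ge\Lambda}m_jc_j,\qquad n_0=n-n_1.
$$

The vector $n_0$ has at most $(k^2+kR)\ell^i$ edges. By (F1),

$$
\varphi_n=\kappa\,\theta^{n_0}\big(\varphi_{n_1/\Lambda}\big)^\Lambda,\qquad
\kappa\le(eT)^{(k^2+kR)\ell^i}.
$$

**Approximate.** Let $Q$ be a $(1/4,4^{-\Lambda})$-proxy for $\varphi_{n_1/\Lambda}$, from Lemma 3 with $M=T$. Where $\varphi_{n_1/\Lambda}\ge1/4$, the $\Lambda$-th powers of the two functions differ by at most $\Lambda4^{-\Lambda}\le2^{-\Lambda}$. Elsewhere both powers lie in $[0,2^{-\Lambda}]$. For large $C_1$ it follows that, on $K$,

$$
\big|\varphi_n-\kappa\theta^{n_0}Q^\Lambda\big|
\le\big((eT)^{k^2+kR}\,2^{-\ell}\big)^{\ell^i}
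\le\epsilon':=\frac{\epsilon}{k(T+1)^{k^2|A|}}.
$$

The approximant is a linear combination of monomials of walks from $s_0$. Their lengths are at most $C\sqrt T\,\ell^{(R+1)^2}$, which is at most $L$ when the constant in the theorem is large enough. By (6),

$$
\Big|\int\mu(s_0)\,\varphi_n\,d(\Pi-\Pi')\Big|\le2\epsilon'.
$$

**Sum over walks.** Under any policy, a walk has probability $\operatorname{pol}(\mathsf w)\,\mu(s_0)\,\theta^{n(\mathsf w)}$. The factor $\operatorname{pol}(\mathsf w)$ does not depend on the environment. The distance between the two length-$T$ laws is therefore at most

$$
\epsilon'\sum_{\mathsf w}\operatorname{pol}(\mathsf w)\,\mathsf m(n(\mathsf w)).
$$

The walks with a given pair $(s_0,n)$ contribute at most $1$ to this sum. Indeed, their contribution is the probability of an event in the MDP that starts at $s_0$ and maximizes $\theta^n$. There are at most $k(T+1)^{k^2|A|}$ such pairs, so the distance is at most $\epsilon$. ∎

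### C.2 Proof of the Second Part of Theorem 3

This is the standard argument from Markov's polynomial inequality. Suppose that $q$ has degree at most $L$ and is within $1/4$ of $x^T$ on $[0,1]$. Then $q(1)-q(1-1/T)\ge1/2-1/e>1/8$. Markov's inequality gives $|q'|\le\frac52L^2$ on $[0,1]$, so $T<20L^2$.

For $T\ge20L^2$, duality therefore gives two probability measures on $[0,1]$ whose first $L$ moments agree and whose $T$-th moments differ by at least $1/2$. Use them as priors on $x$ for the chain that stays in its initial state with probability $x$ and otherwise enters an absorbing state.

Every length-$L$ trajectory probability is a polynomial in $x$ of degree at most $L$, so the two length-$L$ laws agree. The probabilities of staying for $T$ steps differ by at least $1/2$. ∎
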